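# How Non-Linear Can Orthogonal Self-Supervised Models Be? A Sharp Exponent for Tanh Networks of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonality constraints keep the objectives of self-supervised learning (SSL) bounded and protect linear models from dimension collapse. For linear networks they are equivalent to a bound on the end-to-end Lipschitz constant, and wide tanh networks with random orthogonal weights are almost linear. We determine how far these two facts extend to tanh networks with arbitrary orthogonal weights, width and depth. On $n=d^K$ random points of the unit sphere in $\mathbb R^d$, the best value of the contrastive objective over low-dimensional embeddings is $K^{-7/9+o(1)}$. For exponentially large samples this is $d^{-7/9+o(1)}$, whereas linear networks attain $O(1/d)$ per output and Lipschitz maps attain a constant. Both facts therefore fail by polynomial factors. The upper bound shows that every such network is close to a low-degree polynomial on its own training set. It follows that these networks can memorise $d^{\gamma^{-18/7+o(1)}}$ random points with margin $\gamma$, and that no amount of overparametrisation increases this number.

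## 1 Introduction

Self-supervised learning replaces labels by pairs of inputs that are known to be similar. An embedding is trained to bring such pairs together and to keep unrelated inputs apart. The simplest objectives of this kind are unbounded, so the constraint on the weights decides which embeddings can be learned.

Esser, Mukherjee and Ghoshdastidar (2023) study orthogonality constraints for two-layer networks. Two of their results suggest that the constrained model is easy to describe. Their Proposition 3 says that a linear network has the same optimum under orthogonality, under layerwise operator norm bounds, and under an end-to-end norm bound. Their Theorem 1 says that a wide network with an activation such as tanh is almost linear at random initialisation. They leave open whether deep constrained models have a kernel description.

*We show that deep orthogonal tanh networks lie polynomially far from both linear maps and Lipschitz maps, and we find the exponent that locates them.* We first fix the learning problem.

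**Contrastive learning.** Let $\mu$ be the uniform distribution on the unit sphere of $\mathbb R^d$, $d\ge2$, and fix $\lambda\in[0,1)$. We draw $n$ independent pairs $(x_i,x_i^+)$, where $x_i\sim\mu$ and $x_i^+$ is a uniform unit vector with $\langle x_i,x_i^+\rangle=\lambda$. With negatives taken from the batch, the contrastive loss of Esser et al. for $u:\mathbb R^d\to\mathbb R^z$ is

$$\mathcal L(u)=\frac1{n^2}\sum_{i,j}u(x_i)^\top\big(u(x_j^+)-u(x_i^+)\big).$$

The *value* of a class $\mathcal F$ is $V(\mathcal F)=\sup_{u\in\mathcal F}(-\mathcal L(u))$. We put $K=\log n/\log d$.

**Contributions.** All results allow unrestricted width and depth.

- On a sample of size $d^{O(k)}$, every orthogonal tanh network is within mean squared error $k^{-7/9+o(1)}$ of a polynomial of degree $k$ (Theorem 1).
- We construct networks that realise arbitrary labels on incoherent data, with the matching exponent (Theorem 2).
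- We deduce that the optimal contrastive value is $K^{-7/9+o(1)}$ and the optimal memorisation margin is $K^{-7/18+o(1)}$ (Theorem 3 and Corollary 1).

The proofs are collected in the appendix.

**Related works.** Anil, Esser and Ghoshdastidar (2024) and Fleissner et al. (2025) obtain kernel approximations for wide two-layer SSL models by controlling the movement of the weights. Our bound holds for all feasible weights.

For layerwise spectral constraints, Anil, Lucas and Grosse (2019) and Neumayer et al. (2023) give obstructions to exact representation. These do not rule out approximation. Indeed, Goujon (2026) proves that ReLU networks with spectral norms at most one are dense, uniformly on compact sets, in the 1-Lipschitz maps. Murari et al. (2026) prove universality for several other piecewise linear architectures.

The capacity bounds of Bartlett et al. (2017) and Golowich et al. (2018) need a second matrix norm, which grows with the width for orthogonal layers. Vardi et al. (2022) use spectral norms alone, but treat shallow smooth networks, or power activations with bounds that depend on depth. The law of robustness of Bubeck and Sellke (2021) limits the margin of a model with $P$ parameters to about $\sqrt{P/(nd)}$, which is vacuous for large $P$. We know of no earlier result that separates tanh networks of unrestricted size from Lipschitz maps on random high-dimensional data.

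Several of our tools have precedents. Neuronwise quadratic inequalities underlie the certificates of Fazlyab et al. (2019). Deducing low-degree approximation from analyticity of a semigroup follows Pisier (1982) and Mendel and Naor (2014). Testing with complex Gaussian exponentials goes back to complex hypercontractivity (Epperson 1989). The proof of Lemma 4 is related to the level-set arguments of Antonucci et al. (2020), and uses a computation familiar from fractional Hardy inequalities (Frank and Seiringer 2008).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{q\to q}$ for the operator norm on $L^q(\mu)$. For functions on the sphere, $\mathbb E$ is the mean under $\mu$, while $\widehat{\mathbb E}$ and $\widehat{\mathrm{Var}}$ refer to $x_1,\dots,x_n$. Variances are summed over coordinates. Polynomials of degree at most $k$ on the sphere form the space $\mathcal P_k$, and $\Pi_l$ is the projection onto spherical harmonics of degree $l$. We put $\phi_\pm(t)=t\pm\tanh t$. Positive constants $c,C$ may depend on the fixed parameters $\lambda,\varepsilon,\kappa,\sigma$, but never on $d,n,k,z$ or the network.

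## 2 Deep SSL Models with Orthogonality Constraints

**Definition 1 (Constrained networks).** The class $\mathcal N$ consists of all maps

$$u=A_L\circ\tanh\circ A_{L-1}\circ\cdots\circ\tanh\circ A_1,\qquad A_l(y)=W_ly+b_l,\quad \|W_l\|\le1,$$

with any depth $L\ge2$, any widths and any biases.

One part of the linear equivalence survives, by a standard dilation (compare Anil, Lucas and Grosse 2019).

**Lemma 1 (Orthogonality is no further restriction).** Every $u\in\mathcal N$ has a representation with $W_l^\top W_l=I$ for $l<L$ and $W_LW_L^\top=I$.

We identify a hidden neuron with its pre-activation $s:\mathbb R^d\to\mathbb R$, which is smooth and 1-Lipschitz. Sums over $s$ run over all hidden neurons of all layers. The next inequality is what removes the size of the network from our bounds.

**Lemma 2 (All neurons share one budget).** Let $\mathcal E$ be a positive semidefinite symmetric bilinear form on smooth functions, with $\mathcal E(1,\cdot)=0$. For vector-valued $f$, put $\mathcal E(f)=\sum_j\mathcal E(f_j,f_j)$. Then every $u\in\mathcal N$ satisfies

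$$\mathcal E(u)+\sum_s\mathcal E\big(\phi_+(s),\phi_-(s)\big)\le\mathcal E(\mathrm{id}).$$

The terms of the sum can be negative. Most of our work consists in bounding them from below.

## 3 Deep Tanh Models are Almost Polynomial

**Theorem 1 (Polynomial approximation on the training set).** Let $\varepsilon>0$, $1\le k\le d$ and $n\ge d^{72k}$. There is a linear operator $M$ with range in $\mathcal P_k$, independent of the sample, such that with probability at least $1-e^{-\sqrt n}$ every $u\in\mathcal N$, with any output dimension $z$, satisfies

$$\widehat{\mathbb E}\|u-Mu\|^2\le Ck^{-7/9+\varepsilon},\qquad \widehat{\mathrm{Var}}(u)\le C\big(k^{-7/9+\varepsilon}+z/d\big).$$

**Remark 1 (A kernel description for all weights).** The network may depend on the sample. Hence, at every time of any training procedure that respects the constraints, the embedding of the training set is close to that of a polynomial kernel machine. General Lipschitz maps have no such property, since they can place a separate bump at each sample point.

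The exponent is the product $\frac23\cdot\frac76$. The first factor is the cost of approximating an averaging operator by one of low degree. Let $T_\rho=\sum_l\rho^l\Pi_l$. For $0<\rho<1$ this is the Poisson integral, a symmetric Markov operator.

**Lemma 3 (Low-degree smoothing).** Let $0<\kappa<2/3$. There are $p>4$ and $k_0$, depending only on $\kappa$, with the following property. For each $k\ge k_0$ there are $\rho\in(0,1)$ and $M=\sum_{l\le k}m_l\Pi_l$, with real $m_l$ and $m_0=1$, such that

$$1-\rho\le C\Big(\frac{\log k}k\Big)^\kappa,\qquad \|M-T_\rho\|_{q\to q}\le k^{-2}\quad\text{for }p'\le q\le p,$$

where $p'=p/(p-1)$.

The second factor measures how much non-linearity the neurons can place at a small scale.

**Lemma 4 (Increments of the neurons).** Let $0<\sigma<1/3$. For every $u\in\mathcal N$, every unit-speed great circle $\omega$ and every $r>0$,

$$\sum_s\frac1{2\pi}\int_0^{2\pi}\big|s(\omega(\theta+r))-s(\omega(\theta))\big|^4\,d\theta\le Cr^{2+\sigma}.$$

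## 4 Deep Tanh Models Need Not be Almost Linear

**Theorem 2 (Realising arbitrary labels).** Let $k\ge1$ be an integer, and let $x_1,\dots,x_N$ be unit vectors with

$$\langle x_i,x_j\rangle\le\lambda\quad(i\ne j),\qquad \max_i\sum_{j\ne i}|\langle x_i,x_j\rangle|^k\le1.$$

Put $\gamma=ck^{-7/18}$ for a suitable $c=c(\lambda)>0$. For every $y\in\{\pm1\}^N$ there are scalar networks in $\mathcal N$ whose values at $x_1,\dots,x_N$ are arbitrarily close to $\gamma y$.

The construction composes many layers, each of which is almost linear. Their cubic corrections accumulate as follows. For a configuration $f=(f_1,\dots,f_N)$, put $\Delta(f)=(\|f_i-f_j\|^2)_{i<j}$. Let $\mathcal C$ be the closed convex cone generated by the vectors

$$D(s)=\big((s_i-s_j)(s_i^3-s_j^3)\big)_{i<j},\qquad s\in\mathbb R^N.$$

**Lemma 5 (Reachable embeddings).** Let $x_1,\dots,x_N$ be distinct. If $\Delta(x)-\Delta(f)\in\mathcal C$, then $f$ is a limit of configurations $(u(x_i))_i$ with $u\in\mathcal N$.

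## 5 The Optimal Contrastive Loss

Let $\mathrm{Lin}$ be the linear maps of norm at most one, and $\mathrm{Lip}$ the 1-Lipschitz maps. The latter class is the non-linear form of the end-to-end constraint.

**Theorem 3 (Comparison of linear, tanh and Lipschitz models).** Let $\varepsilon>0$, $d^2\le n\le e^{d/32}$ and $1\le z\le d^{2/9}$. With probability at least $1-Cn^{-2}$,

$$V(\mathrm{Lin})\le \frac{Cz}d,\qquad c(K\log K)^{-7/9}\le V(\mathcal N)\le CK^{-7/9+\varepsilon},\qquad c\le V(\mathrm{Lip})\le1.$$

**Example 1 (Exponentially large samples).** Fix $z$ and take $n=\lfloor e^{d/32}\rfloor$. Then $V(\mathcal N)=d^{-7/9+o(1)}$. The end-to-end equivalence fails by a factor $d^{7/9+o(1)}$, and the linear model underestimates the optimum by a factor of at least $d^{2/9-o(1)}$. By Goujon's theorem, replacing tanh by ReLU raises the value to $V(\mathrm{Lip})$.

**Corollary 1 (Memorisation margin).** Let $\gamma^*$ be the supremum of all $\gamma$ such that every $y\in\{\pm1\}^n$ admits a scalar $u\in\mathcal N$ with $y_iu(x_i)\ge\gamma$ for all $i$. Under the conditions of Theorem 3, and with the same probability,

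$$c(K\log K)^{-7/18}\le\gamma^*\le CK^{-7/18+\varepsilon}.$$

In this range, the sample size at which a small margin $\gamma$ is lost is therefore $d^{\gamma^{-18/7+o(1)}}$.

## 6 Conclusion

Orthogonality and layerwise operator norm bounds remain equivalent for deep tanh networks. Neither the end-to-end equivalence nor the linear approximation extends to their optima. A polynomial approximation does extend, and the exponent $7/9$ gives the exact order of the contrastive value up to a factor $K^{o(1)}$.

Our construction uses biases and large depth, and we do not claim that gradient flow finds it. In particular, it does not address the conjecture of Esser et al. on two-layer dynamics. Our upper bound uses the uniform distribution on the sphere. We leave open whether the number of points that can be memorised with a fixed margin is polynomial in $d$ for every subset of the unit ball.

## References

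- Anil, C.; Lucas, J.; Grosse, R. 2019. Sorting out Lipschitz function approximation. ICML.
- Anil, G. G.; Esser, P.; Ghoshdastidar, D. 2024. When can we approximate wide contrastive models with neural tangent kernels and principal component analysis? arXiv:2403.08673.
- Antonucci, C.; Gobbino, M.; Migliorini, M.; Picenni, N. 2020. Optimal constants for a nonlocal approximation of Sobolev norms and total variation. Analysis & PDE.
- Bartlett, P.; Foster, D.; Telgarsky, M. 2017. Spectrally-normalized margin bounds for neural networks. NeurIPS.
- Bubeck, S.; Sellke, M. 2021. A universal law of robustness via isoperimetry. NeurIPS.
- Epperson, J. 1989. The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. J. Funct. Anal.
- Esser, P.; Mukherjee, S.; Ghoshdastidar, D. 2023. Representation learning dynamics of self-supervised models. arXiv:2309.02011.
- Fazlyab, M.; Robey, A.; Hassani, H.; Morari, M.; Pappas, G. 2019. Efficient and accurate estimation of Lipschitz constants for deep neural networks. NeurIPS.
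- Fleissner, M.; Anil, G. G.; Ghoshdastidar, D. 2025. Infinite width limits of self supervised neural networks. AISTATS.
- Frank, R.; Seiringer, R. 2008. Non-linear ground state representations and sharp Hardy inequalities. J. Funct. Anal.
- Golowich, N.; Rakhlin, A.; Shamir, O. 2018. Size-independent sample complexity of neural networks. COLT.
- Goujon, A. 2026. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.
- Liskevich, V.; Perelmuter, M. 1995. Analyticity of submarkovian semigroups. Proc. AMS.
- Mendel, M.; Naor, A. 2014. Nonlinear spectral calculus and super-expanders. Publ. Math. IHÉS.
- Murari, D.; Furuya, T.; Schönlieb, C.-B. 2026. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.
- Neumayer, S.; Goujon, A.; Bohra, P.; Unser, M. 2023. Approximation of Lipschitz functions using deep spline neural networks. SIAM J. Math. Data Sci.
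- Pisier, G. 1982. Holomorphic semi-groups and the geometry of Banach spaces. Ann. Math.
- Vardi, G.; Shamir, O.; Srebro, N. 2022. The sample complexity of one-hidden-layer neural networks. NeurIPS.
- Vershynin, R. 2018. *High-Dimensional Probability.* Cambridge University Press.

# Appendix

We prove Lemmas 1–4 and Theorem 1, then Lemma 5 and Theorem 2, and finally Theorem 3 and Corollary 1.

### Proof of Lemma 1

Write the input of a layer as $(y,g)$, where $y$ holds the original coordinates and $g$ the added ones. For $l<L$, replace $W_l$ by the isometry

$$(y,g)\mapsto\big(W_ly,\ (I-W_l^\top W_l)^{1/2}y,\ g,\ 0_z\big),$$

and give the added neurons zero bias. Let $e$ denote the last $z$ neurons of the last hidden layer, which vanish identically. Replace the output by $W_Ly+(I-W_LW_L^\top)^{1/2}e+b_L$. Its matrix has orthonormal rows. ∎

### Proof of Lemma 2

The matrix $G=(\mathcal E(f_i,f_j))_{ij}$ is positive semidefinite, so $\mathcal E(Wf+b)=\mathrm{Tr}(WGW^\top)\le\mathcal E(f)$ when $\|W\|\le1$. Also,

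$$\mathcal E(s)-\mathcal E(\tanh s)=\mathcal E(\phi_+(s),\phi_-(s)).$$

Sum over the layers. ∎

### Proof of Lemma 3

We use the following theorem of Liskevich and Perelmuter (1995). A symmetric Markov semigroup $e^{-wL}$ is contractive on complex $L^q$, $1<q<\infty$, whenever $|\arg w|<\arccos|1-2/q|$. It applies to $w\mapsto T_{e^{-w}}$.

Since $\kappa<2/3$, we can choose $p>4$ with $\kappa\pi/2<\arccos(1-2/p)$. On the unit disc, define

$$\psi(\zeta)=\zeta\exp\big(-B(1-\zeta)^\kappa\big).$$

For $\zeta\ne0$ we have $\psi(\zeta)=e^{-w}$ with $w=-\log\zeta+B(1-\zeta)^\kappa$. As $|\arg\zeta|\le\pi|1-\zeta|\le2\pi|1-\zeta|^\kappa$,

$$\mathrm{Re}\,w\ge B\cos(\kappa\pi/2)|1-\zeta|^\kappa,\qquad |\mathrm{Im}\,w|\le\big(B\sin(\kappa\pi/2)+2\pi\big)|1-\zeta|^\kappa.$$

For a large constant $B$, it follows that $\|T_{\psi(\zeta)}\|_{q\to q}\le1$ throughout the disc, for all $q\in[p',p]$.

Expand $T_{\psi(\zeta)}=\sum_jG_j\zeta^j$. Since $\psi(0)=0$, each $G_j$ is a real combination of $\Pi_0,\dots,\Pi_j$, and $\Pi_0$ occurs only in $G_0=\Pi_0$. Cauchy's estimate gives $\|G_j\|_{q\to q}\le1$. Put

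$$\zeta_0=1-\frac{3\log k}k,\qquad\rho=\psi(\zeta_0),\qquad M=\sum_{j\le k}G_j\zeta_0^j.$$

Then $\|M-T_\rho\|_{q\to q}\le\zeta_0^{k+1}/(1-\zeta_0)\le k^{-2}$, and $1-\rho\le(1+B)(1-\zeta_0)^\kappa$. ∎

### Proof of Lemma 4

Restrict all functions to the circle. Write $\mathrm{Av}$ for the average over $\theta$, and $\delta_rf=f(\cdot+r)-f$. Define

$$\mathcal E_\sigma(f,g)=\int_0^\infty\mathrm{Av}\big[r^2f'g'-\delta_rf\,\delta_rg\big]\,\frac{dr}{r^{3+\sigma}}.$$

Fourier expansion shows that this form is finite on smooth functions, positive semidefinite, and zero on constants. Also $\mathcal E_\sigma(\mathrm{id})=C$.

Fix a neuron $s$, and put $\alpha=\phi_+(s)$ and $v=\phi_-(s)$. Let $w$ be the derivative of $\phi_+\circ\phi_-^{-1}$, so that $w(\phi_-(t))=2\coth^2t-1\ge1$. Near zero, $(3\phi_-(t))^{1/3}$ is an odd analytic function of $t$ with derivative one. Hence

$$w(t)=2|3t|^{-2/3}+w_1(t),\tag{1}$$

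where $w_1$ is an even analytic function of $t^{1/3}$ near zero, and is bounded and Lipschitz away from zero. In particular, $w_1$ is bounded and $\frac23$-Hölder.

**Step 1: counting crossings.** Let $I_\theta$ be the interval between $v(\theta)$ and $v(\theta+r)$. Then

$$\delta_r\alpha\,\delta_rv=\iint_{t<t'}\big(w(t)+w(t')\big)\mathbf 1\{[t,t']\subset I_\theta\}\,dt\,dt'.$$

Fix $t<t'$. Call an interval $Q$ a *crossing* if $v$ takes the values $t,t'$ at its ends, in either order, and lies strictly between them inside. Distinct crossings have disjoint interiors.

If $[t,t']\subset I_\theta$, then $[\theta,\theta+r]$ contains a crossing. For a given $Q$, the set of such $\theta$ has length $(r-|Q|)_+$. Since $\int_Q|v'|\ge t'-t$,

$$(r-|Q|)_+\le\int_Q\Big(\frac{r|v'|}{t'-t}-1\Big)_+d\theta.$$

Sum over the crossings in one period, and use the identity

$$\iint_{t<v<t'}2\Big(\frac a{t'-t}-1\Big)_+dt\,dt'=a^2\qquad(a\ge0).$$

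As $\alpha'v'=w(v)v'^2$, we obtain

$$\mathrm{Av}\big[r^2\alpha'v'-\delta_r\alpha\,\delta_rv\big]\ge\mathrm{Av}\iint_{t<v<t'}\big(2w(v)-w(t)-w(t')\big)\Big(\frac{r|v'|}{t'-t}-1\Big)_+dt\,dt'.$$

Where $v=0$ we also have $v'=0$, and the integrand on the right is taken to be zero. Integrating in $r$, and then in the level that does not occur in the argument of $w$, gives

$$\mathcal E_\sigma(\alpha,v)\ge c\,\mathrm{Av}\big[|v'|^{2+\sigma}\Lambda w(v)\big],\qquad \Lambda w(v)=\int_{\mathbb R}\frac{w(v)-w(t)}{|v-t|^{1+\sigma}}\,dt.\tag{2}$$

Fubini's theorem applies here. By (1), the last integral converges absolutely with bound $C(1+|v|^{-2/3-\sigma})$, while $|v'|\le C\min(1,|v|^{2/3})$.

**Step 2: the sign of $\Lambda w$.** We have $|\Lambda w_1|\le C$. By scaling, $\Lambda$ maps $|v|^{-2/3}$ to $c_*|v|^{-2/3-\sigma}$. Substituting $t\mapsto1/t$ on $|t|>1$ shows that

$$c_*=\int_{-1}^1\frac{(1-|t|^{2/3})(|t|^{\sigma-1}-|t|^{-2/3})}{|1-t|^{1+\sigma}}\,dt,$$

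which is positive because $\sigma<1/3$.

Moreover, $\alpha'v'\ge v'^2\ge|v'|^{2+\sigma}$. For a large constant $C_0$, the form $\mathcal E(f,g)=\mathcal E_\sigma(f,g)+C_0\mathrm{Av}[f'g']$ therefore satisfies

$$\mathcal E(\alpha,v)\ge c\,\mathrm{Av}\big[|v'|^{2+\sigma}(1+|v|^{-2/3-\sigma})\big]\ge c\,\mathrm{Av}\big[|s'|^{2+\sigma}\min(1,|s|)^{2-\sigma}\big].$$

The last step uses $v'=s'\tanh^2s$ and $|v|\le|s|^3/3$.

**Step 3: increments.** Put $G(t)=\int_0^t\min(1,|a|)^{(2-\sigma)/(2+\sigma)}da$. If $|t-t'|\le2$, then $|t-t'|^4\le C|G(t)-G(t')|^{2+\sigma}$. Since $|\delta_rs|\le2$, Jensen's inequality gives

$$\mathrm{Av}|\delta_rs|^4\le Cr^{2+\sigma}\mathrm{Av}|(G\circ s)'|^{2+\sigma}\le Cr^{2+\sigma}\mathcal E(\alpha,v).$$

Sum over the neurons and apply Lemma 2. ∎

### Proof of Theorem 1

Choose $\kappa<2/3$ and $\sigma<1/3$ with $\kappa(1+\sigma/2)>7/9-\varepsilon$. For bounded $k$ the claim is trivial with $M=\Pi_0$. Otherwise take $M$ and $T=T_\rho$ from Lemma 3, and put $\eta=k^{-2}$.

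**Step 1: a conjugate pair for each neuron.** Fix a neuron $s$ and a median $t_0$ of $s$ under $\mu$. Put

$$\alpha=\phi_+(s)-\phi_+(t_0),\qquad\beta=\phi_-(s)-\phi_-(t_0),\qquad J_s=\mathbb E[\alpha\beta].$$

With probability at least $1/2$, an independent copy of $s$ lies weakly on the other side of $t_0$. Writing the covariance in terms of two independent copies gives $\mathrm{Cov}(\alpha,\beta)\ge J_s/4$. Lemma 2, applied to the covariance, yields

$$\sum_sJ_s\le4.\tag{3}$$

Write $\beta=g(\alpha)$, where $g$ is an increasing homeomorphism of $\mathbb R$. Define the convex conjugates $\Phi(a)=\int_0^ag$ and $\Phi^*(b)=\int_0^bg^{-1}$, and put

$$H(a,b)=\Phi(a)+\Phi^*(b)-ab.$$

We have $\alpha\beta=\Phi(\alpha)+\Phi^*(\beta)$. Young's inequality, applied to $\alpha b$ and to $a\beta$, gives

$$(\alpha-a)(\beta-b)\ge-H(a,b)\qquad\text{for all }a,b.\tag{4}$$

Next, $1\le\phi_+'\le2$, and with absolute constants

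$$|\phi_-(t_0+t)-\phi_-(t_0)|\asymp|t|\min(1,t_0^2+t^2).\tag{5}$$

Thus $|g(ta)/g(a)|$ lies between $c\min(|t|,|t|^3)$ and $C\max(|t|,|t|^3)$. It follows that both $\Psi=\Phi$ and $\Psi=\Phi^*$ satisfy

$$\Psi(ta)\le C\max(|t|^{4/3},|t|^4)\,\Psi(a)\qquad(t,a\in\mathbb R).\tag{6}$$

**Step 2: passing from the sample to $\mu$.** Let $D=\dim\mathcal P_{2k}\le d^{4k}$. The sets $\{P>0\}$, $P\in\mathcal P_{2k}$, have VC dimension at most $D$. The expected supremum of the differences between their empirical and true measures is therefore at most $C\sqrt{D/n}$ (Vershynin 2018, Theorem 8.3.23). By the bounded differences inequality, the supremum is at most $\xi=Cn^{-1/4}$ with probability at least $1-e^{-\sqrt n}$. We work on this event, and note that $\xi D^4\le C\eta$.

Integration over level sets gives, for every $P\in\mathcal P_{2k}$,

$$|(\widehat{\mathbb E}-\mathbb E)P|\le2\xi\|P\|_\infty,\qquad|(\widehat{\mathbb E}-\mathbb E)\Psi(P)|\le2\xi\|\Psi(P)\|_\infty.\tag{7}$$

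The kernel of $\Pi_l$ is bounded by its rank, and $|m_l|\le2$. Hence $\|Mf\|_\infty\le2D\,\mathbb E|f|$. By (6) and Jensen's inequality, $\|\Psi(Mf)\|_\infty\le CD^4\,\mathbb E\Psi(f)$. Young's inequality then gives $\|M\alpha\,M\beta\|_\infty\le CD^4J_s$. Applying (7) to the three terms of $H$, we get

$$\widehat{\mathbb E}H(M\alpha,M\beta)\le\mathbb EH(M\alpha,M\beta)+C\eta J_s.\tag{8}$$

**Step 3: passing from $M$ to $T$.** If a linear operator $R$ has norm at most 3 on $L^p$ and on $L^{p'}$, then

$$\mathbb E\Psi(Rf)\le C\,\mathbb E\Psi(f).\tag{9}$$

This is the Marcinkiewicz argument. Splitting $f$ at height $2^j$ gives

$$\mu(|Rf|>2^j)\le C\,\mathbb E\min\big((|f|/2^j)^p,(|f|/2^j)^{p'}\big).$$

Insert this into $\mathbb E\Psi(Rf)\le C\sum_{j\in\mathbb Z}\Psi(2^j)\mu(|Rf|>2^j)$, and compare $\Psi(2^j)$ with $\Psi(f)$ by (6). The two resulting geometric series converge because $p>4$ and $p'<4/3$.

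Write $M=(1-\eta)T+\eta R$, where $R$ has norm at most 2. Convexity and (9) give

$$\mathbb E\Psi(Mf)\le\mathbb E\Psi(Tf)+C\eta\,\mathbb E\Psi(f).$$

For the cross term,

$$\mathbb E[M\alpha\,M\beta]-\mathbb E[T\alpha\,T\beta]=\eta\,\mathbb E[\alpha\,R'\beta],$$

where $R'=(M^2-T^2)/\eta$ has norm at most 3. By Young's inequality, (6) and (9), this is at most $C\eta J_s$ in absolute value. Hence

$$\mathbb EH(M\alpha,M\beta)\le\mathbb EH(T\alpha,T\beta)+C\eta J_s.\tag{10}$$

**Step 4: the remaining term is of fourth order.** Fix $x$, draw $y$ from the kernel $T(x,\cdot)$, and put $S=s(y)$. Write $E_y$ for this expectation, and put

$$m=E_yS,\qquad\nu^4=E_y|S-m|^4,\qquad\tau=\min(1,|m|),\qquad e=|E_y\tanh S-\tanh m|.$$

Taylor's formula gives $e\le C(\tau\nu^2+\nu^3)$.

Define $s_\pm$ by $\phi_\pm(s_\pm)=E_y\phi_\pm(S)$, and put $\ell=|s_--m|\le2$. Then $|\phi_\pm(s_\pm)-\phi_\pm(m)|=e$, so $|s_+-m|\le e\le\ell$. Monotonicity of $g$ gives $H(a,g(a'))\le(a-a')(g(a)-g(a'))$. Consequently,

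$$H(T\alpha(x),T\beta(x))\le|\phi_+(s_+)-\phi_+(s_-)|\,|\phi_-(s_+)-\phi_-(s_-)|\le6\ell e.$$

By (5) at the point $m$, we have $\ell e\ge c(\tau^2\ell^2+\ell^4)$. Therefore

$$\ell e\le C(\tau\ell\nu^2+\ell\nu^3)\le C\big((\ell e)^{1/2}\nu^2+(\ell e)^{1/4}\nu^3\big).$$

This forces $\ell e\le C\nu^4$, and so

$$H(T\alpha(x),T\beta(x))\le C\,E_y|s(y)-s(x)|^4.\tag{11}$$

**Step 5: summation.** Let $\delta=\max(1-\rho,1/d)$. Since $k\le d$, we have $\delta\le C(\log k/k)^\kappa$. Draw $x\sim\mu$ and $y\sim T(x,\cdot)$. The action of $T$ on harmonics of degrees one and two gives

$$E\|x-y\|^4=4(1-\rho)^2+4(1-\rho^2)/d\le12\delta^2.$$

The law of $(x,y)$ is rotation invariant. Given their angle $r$, the two points are a uniform pair at distance $r$ on a uniform great circle. By (11), Lemma 4 and Hölder's inequality,

$$\sum_s\mathbb EH(T\alpha,T\beta)\le C\,E\,r^{2+\sigma}\le C\delta^{1+\sigma/2}.$$

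Apply Lemma 2 to $\mathcal E(f,g)=\widehat{\mathbb E}[(f-Mf)(g-Mg)]$. Using (4), (8), (10) and (3), we obtain

$$\widehat{\mathbb E}\|u-Mu\|^2\le(1-m_1)^2+C\delta^{1+\sigma/2}+C\eta.$$

Since $|1-m_1|\le\delta+\eta$, the first claim follows.

For $P\in\mathcal P_k$ we have $\|P\|_\infty^2\le D\,\mathbb EP^2$, so (7) gives $\widehat{\mathbb E}P^2\le C\,\mathbb EP^2$. By the Poincaré inequality on the sphere, each coordinate of $u$ has variance at most $1/(d-1)$ under $\mu$. Hence

$$\widehat{\mathbb E}\|Mu-\mathbb Eu\|^2\le C\,\mathbb E\|u-\mathbb Eu\|^2\le Cz/d,$$

which proves the second claim. ∎

### Proof of Lemma 5

Let $\overline{\mathcal N}$ be the closure of $\mathcal N$ under locally uniform convergence. It is closed under composition. Splitting a coordinate $t$ over $h$ neurons and recombining them computes $\sqrt h\tanh(t/\sqrt h)\to t$. Thus $\overline{\mathcal N}$ contains

$$y\mapsto\big(\tanh(Wy+b),\,W'y\big)\qquad\text{whenever }W^\top W+W'^\top W'\preceq I.\tag{12}$$

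**Step 1: making the points affinely independent.** Fix $\eta\in(0,1)$. Choose $v$ with $\|v\|^2=\eta/N$ such that the numbers $\langle v,x_i\rangle$ are distinct. The functions $b\mapsto\tanh(\langle v,x_i\rangle+b)$ have disjoint sets of complex poles, so they are linearly independent. We can therefore choose $b_1,\dots,b_N$ such that the vectors

$$q_i=\big(\tanh(\langle v,x_i\rangle+b_j)\big)_{j\le N}$$

are linearly independent. Note that $\Delta(q)\le\eta\Delta(x)$ entrywise. Put

$$\Delta^0=\Delta(q)+(1-\eta)\Delta(x),\qquad\Delta^1=\Delta(q)+(1-\eta)\Delta(f).$$

By (12), a map in $\overline{\mathcal N}$ realises $\Delta^0$.

The distance vectors of affinely independent configurations form an open convex set $\mathcal U$, which contains $\Delta^0$ and $\Delta^1$. Also $\Delta^0-\Delta^1\in\mathcal C$. After an arbitrarily small change of $\Delta^1$, we may assume that $\Delta^0-\Delta^1=\sum_{j=1}^JD(s^j)$.

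**Step 2: following the segment.** Fix a compact neighbourhood of $[\Delta^0,\Delta^1]$ inside $\mathcal U$. For configurations $(y_i)$ in this neighbourhood, the Gram matrix of the vectors $y_i-y_1$, $i>1$, is uniformly positive definite. Hence every sufficiently small $s\in\mathbb R^N$ has the form $s_i=\langle w,y_i\rangle+b$ with $\|w\|\le1$.

Apply (12) with $W=w^\top$ and $W'=(I-ww^\top)^{1/2}$. The distance vector decreases by

$$\Delta(s)-\Delta(\tanh s)=\tfrac23D(s)+O(\|s\|^6).$$

For $s=(3/(2m))^{1/4}s^j$, the decrease is $D(s^j)/m+O(m^{-3/2})$. Cycle $m$ times through $j=1,\dots,J$. By induction, for large $m$ all configurations stay within $O(m^{-1/2})$ of the segment, and the last is within $O(m^{-1/2})$ of $\Delta^1$.

Letting $m\to\infty$ and then $\eta\to0$, we realise distance vectors that converge to $\Delta(f)$. Move each configuration isometrically into $\mathbb R^N$, with its first point at zero. A subsequence converges to a configuration congruent to $f$. A final affine contraction maps that configuration to $f$. ∎

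### Proof of Theorem 2

By Lemma 5, it suffices to show that $\Delta(x)-\gamma^2\Delta(y)\in\mathcal C$. We use duality of closed convex cones. Linear functionals on distance vectors correspond to symmetric matrices $A$ with $A\mathbf 1=0$, through

$$f^\top Ag=-\sum_{i<j}A_{ij}(f_i-f_j)(g_i-g_j).$$

Such a functional is non-negative on $\mathcal C$ exactly when

$$s^\top As^3\ge0\qquad\text{for all }s\in\mathbb R^N,\tag{13}$$

where the cube is entrywise. Put $r_{ij}=\langle x_i,x_j\rangle$ and $a_l=\sum_{i,j}A_{ij}r_{ij}^l$. We must show that (13) implies $\gamma^2y^\top Ay\le a_1$.

Taking $s=\mathbf 1+tf$ with $t\to0$ shows that $A\succeq0$. We may therefore assume $\mathrm{Tr}A=1$.

**Step 1: uniform bounds.** Take $s_i=y_i\zeta_i$, where the $\zeta_i$ are independent and equal $1$ with probability $3/4$ and $-2$ otherwise. Their first, third and fourth moments are $1/4$, $-5/4$ and $19/4$. Averaging (13) gives

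$$y^\top Ay\le81/5\qquad\text{for all }y\in\{\pm1\}^N.$$

Now let $y$ be the sign of a Gaussian vector with covariance $(r_{ij}^l)$. Grothendieck's identity gives $E\,yy^\top=\frac2\pi(\arcsin r_{ij}^l)\succeq\frac2\pi(r_{ij}^l)$. Hence $0\le a_l\le26$. It remains to prove that $a_1\ge ck^{-7/9}$.

**Step 2: positivity in a sector.** Define the entire function

$$F(w)=\sum_{i,j}A_{ij}e^{-w(1-r_{ij})}=e^{-w}\sum_{l\ge1}a_l\frac{w^l}{l!}.$$

Let $G$ be a centred Gaussian vector with covariance $(r_{ij})$, and let $\varphi$ be an independent uniform phase. For real $a,b$, take $s_i=e^{aG_i}\cos(bG_i+\varphi)$. Averaging first over $\varphi$ and then over $G$ gives

$$E\,s_is_j^3=\tfrac38e^{8a^2}\,\mathrm{Re}\,e^{-w(1-r_{ij})},\qquad w=3a^2+b^2+2\mathrm iab.$$

These $w$ fill the sector $\Sigma=\{|\arg w|\le\pi/6\}$. By (13), $\mathrm{Re}\,F\ge0$ on $\Sigma$. Harnack's inequality in the variable $w^3$, which ranges over a half-plane, gives

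$$F(w')\ge(w/w')^3F(w)\qquad(0<w\le w').\tag{14}$$

**Step 3: $F$ is bounded below from $w=Ck^{2/3}$ onwards.** Call a pair $i\ne j$ *near* if $|r_{ij}|>1/2$, and *far* otherwise. Each index has at most $2^k$ near partners, and $|A_{ij}|\le(A_{ii}+A_{jj})/2$. Thus $\sum_{\rm near}|A_{ij}|\le2^k$.

Put $b_l=\sum_{\rm far}A_{ij}r_{ij}^l$. Step 1 gives $|b_l|\le27+2^k$ for all $l$. The hypothesis gives $|b_l|\le2^{k-l}$ for $l\ge k$. Hence $|b_l|\le28\cdot4^k2^{-l}$ for all $l$, and on $\Sigma$,

$$|F(w)-1|\le2^ke^{-(1-\lambda)\mathrm{Re}\,w}+28\cdot4^ke^{-\mathrm{Re}\,w+|w|/2}.$$

Since $\mathrm{Re}\,w\ge\frac{\sqrt3}2|w|$, this is at most $e^{-k}$ for $|w|\ge R=Ck$.

The function $B=(F-1)/(F+1)$ satisfies $|B|\le1$ on $\Sigma$, and $|B|\le e^{-k}$ when $|w|\ge R$. On the boundary rays of $\Sigma$, the number $w^3$ is imaginary. The maximum principle on $\Sigma\cap\{|w|\le R\}$ therefore gives

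$$\big|B(w)\,e^{k(w/R)^3}\big|\le1.$$

So $|B(w)|\le1/e$ for every real $w\ge Rk^{-1/3}$, and

$$F(w)\ge1/3\qquad(w\ge Ck^{2/3}).\tag{15}$$

**Step 4: growth of $F$.** We claim that there is a constant $m_0$ such that

$$F(m^2w)\le Cm^{7/3}F(w)\qquad(m\ge m_0,\ w>0).\tag{16}$$

Away from zero, the Fourier transform of the odd function $t^{1/3}$ is a non-zero multiple of $\mathrm{sign}(\xi)|\xi|^{-4/3}$. We can thus fix a Schwartz function $\chi$, with Fourier support in $[1,2]$, such that $\int t^{1/3}\chi(t)\,dt\ne0$.

Define $Q$ by $Q(t)^3+\epsilon_0Q(t)=t$. Then $|Q(t)|\le|t|^{1/3}$. By dominated convergence, $\int Q\chi\ne0$ for a small fixed $\epsilon_0>0$. Put $h(t)=m^{-1/3}Q(m\sin t)$, so that

$$h^3+\epsilon_0m^{-2/3}h=\sin,\qquad|h|\le1.$$

Dominated convergence also gives $m^{4/3}\int h(t)\chi(mt)\,dt\to\int Q\chi$ as $m\to\infty$. Expanding $h$ in its Fourier series and applying Cauchy–Schwarz, we obtain

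$$\sum_{m\le|l|\le2m}|\hat h_l|^2\ge cm^{-5/3}\qquad(m\ge m_0).$$

Now take $s_i=h(\sqrt w\,G_i+\varphi)$ in (13), and substitute the equation for $h^3$. Averaging gives

$$\epsilon_0m^{-2/3}\sum_l|\hat h_l|^2F(l^2w)\le\frac{F(w)}{2\pi}\int_0^{2\pi}h(t)\sin t\,dt\le F(w).$$

All terms on the left are non-negative. By (14), $F(l^2w)\ge F(m^2w)/64$ for $m\le|l|\le2m$. This proves (16).

**Step 5: conclusion.** Since $a_l\ge0$, we have $F(w)\le a_1w+ew^2F(1)$ for $0<w\le1$. Taking $w=m^{-2}$ in (16) gives

$$F(1)\le Cm^{1/3}a_1+Cm^{-5/3}F(1).$$

Choosing $m$ to be a large constant shows that $F(1)\le Ca_1$. Finally, (15) and (16) with $m=Ck^{1/3}$ give

$$1/3\le F(m^2)\le Ck^{7/9}F(1)\le Ck^{7/9}a_1.\qquad∎$$

### Proof of Theorem 3 and Corollary 1

**Upper bounds.** The quantity $-\mathcal L(u)$ is the empirical covariance of $u(x_i)$ and $u(x_i^+)$, summed over coordinates. It is at most the geometric mean of the two empirical variances. Both $(x_i)$ and $(x_i^+)$ are i.i.d. samples from $\mu$.

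For a 1-Lipschitz map, both variances are at most one. For $n\ge d$, each empirical second moment matrix has norm at most $C/d$ with probability at least $1-2e^{-n}$ (Vershynin 2018, Theorems 3.4.6 and 4.6.1). This gives $V(\mathrm{Lin})\le Cz/d$.

For $\mathcal N$, the claim is trivial when $K<72$. Otherwise, apply Theorem 1 to both samples with $k=\lfloor K/72\rfloor$. Since $K\le d$, we have $z/d\le K^{-7/9}$, and the upper bound follows. A scalar network with margin $\gamma$ on the labels $y_i=(-1)^i$ has empirical variance at least $\gamma^2/2$. This gives the upper bound on $\gamma^*$.

**Lower bounds.** Put $\theta=\sqrt{8\log n/d}\le1/2$. Independent uniform unit vectors have an inner product larger than $\theta$ in absolute value with probability at most $2e^{-d\theta^2/2}$. With probability at least $1-4n^{-2}$, all inner products between points of different pairs are therefore at most $\theta$ in absolute value.

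Let $k$ be the least positive integer with $2n\theta^k+\lambda^k\le1$. If $K\le\sqrt d$, then $\log(1/\theta)\ge c\log d$, and so $k\le CK$. Otherwise, $k\le C\log n\le CK\log K$.

Theorem 2 applies to the $2n$ points, with $\max(\lambda,1/2)$ in place of $\lambda$, and gives $\gamma\ge c(K\log K)^{-7/18}$. This proves the lower bound on $\gamma^*$. Now give both $x_i$ and $x_i^+$ the label $(-1)^i$, and pad the scalar output with zeros. Then

$$V(\mathcal N)\ge\gamma^2/2\ge c(K\log K)^{-7/9}.$$

Finally, the $2n$ points are separated by a constant distance. A constant multiple of the same labelling is therefore 1-Lipschitz on them, and it extends to a 1-Lipschitz function on $\mathbb R^d$. Hence $V(\mathrm{Lip})\ge c$. ∎
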